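# Independent Substitutions Can Hide a Pattern

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

In this paper we ask what a learner of pattern languages gains when the strings substituted for the variables are drawn independently. Kearns and Pitt [12] used this assumption to learn $k$-variable patterns in polynomial time for every constant $k$. In their analysis, independence controls accidental matches, so that useful parses can be read off the positive examples. Must independent strings always give away where they meet?

We show that they need not. Take a sequence of independent samples from a distribution $\mu$, and an event $T$ with $\mu(T)\ge 1/B$. For a suitable random length, at most $O(Br^4)$, the sequence is within statistical distance $2^{-r}$ of a concatenation $XYZ$ of three *independent* pieces, where $Y$ is a single sample lying in $T$. The law of the length depends on neither $\mu$ nor $T$. One source therefore looks like a product distribution for all such events at once. We draw three consequences.

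The first concerns patterns in which a variable may appear under a permutation of the alphabet, as in $x_1\,0\,h_1(x_1)\,x_2\,h_2(x_1)$. Kearns and Pitt announced that their algorithm, which is polynomial in the alphabet size, extends to polynomially many such maps, provided that none fixes a letter. They deferred the proof, and we know of no published one. We prove that **for every $k\ge3$, learning these patterns under product distributions is equivalent to learning DNF under arbitrary distributions** (Theorem 11). It is also equivalent to learning the same patterns with no independence at all. The announced extension is thus false under either of two standard assumptions that make DNF hard [6, 7].

The second consequence is unconditional. Their algorithm COVER builds a pool of candidates from positive examples and prunes it with negative examples. For three-variable patterns with maps this plan fails however the candidates are chosen, even with unlimited computation (Theorem 7).

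The third concerns ordinary binary patterns with many variables. Kearns and Pitt point to the NP-completeness of membership [1] as an obstacle here, and Schapire's hardness theorem [15] exploits that obstacle. We exhibit a class in which each variable occurs at most twice and membership is decidable in polynomial time. If random $K$-SAT is hard to refute, this class is not learnable even under product distributions (Theorem 13).

We also repair the announced extension. We attach an *agreement dimension* to every family of maps. Bounded dimension gives a polynomial-time algorithm under product distributions (Theorem 10), and polynomially large dimension gives DNF-hardness. The algorithm covers every fixed alphabet, so a growing alphabet is necessary in Theorems 7 and 11. It also covers a case in which independence is essential (Theorem 12):

| Condition on the maps | Independent substitutions | Arbitrary substitutions |
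|---|---|---|
| Any two disagree on every letter | polynomial time | equivalent to DNF for $k\ge4$ |
| Each disagrees with the identity on every letter | equivalent to DNF for $k\ge3$ | equivalent to DNF for $k\ge3$ |

The earlier representation-independent hardness results for patterns that we know are distribution-free. Examples are [15] and the reduction from DNF to unions of regular patterns in [10]. Work on particular product distributions has instead produced algorithms [5, 14]. The closest analogue of our setting is multiple-instance learning, where dependent instances lead to DNF-hardness [2] and independent instances make learning much easier [4]. There, however, negative examples come from the same source as positive ones. In the model of [12] they are arbitrary.

Our main tool comes from signal processing. The obvious way to split a sequence is to let $Y$ be its first sample in $T$ and append a long random tail. The position of $Y$ then shifts the total length, a bias that is only polynomially small. To cancel it we must choose that position by a rule that looks only to the left, since $Z$ is to be independent of $X$. Sigma-delta quantization solves a similar problem by feeding past errors through a filter. We borrow that idea from Daubechies and DeVore [8], and from Güntürk [9], who obtained exponential accuracy by letting the order of the filter grow.

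The resulting statement resembles the extra head problem [11], in which one selects a head in an infinite sequence of coin tosses without biasing the other tosses. Our passage from one heavy term to a whole DNF formula follows the boosting argument of Kearns, Schapire and Sellie [13]. Our use of random $K$-SAT follows the method of [6].

## 2 Definitions and Notation

Let $\Sigma$ be a finite alphabet, two of whose letters we name $0$ and $1$, and let $\lambda$ be the empty string. A *family* $H$ is a set of $t$ bijections of $\Sigma$, including the identity. Maps act on strings letter by letter.

A *$k$-variable $H$-pattern* is a string of *tokens*. Each token is a letter or an expression $h(x_i)$ with $h\in H$ and $1\le i\le k$. We write $x_i$ when $h$ is the identity. The language $L(p)$ consists of the strings obtained by substituting strings, possibly empty, for the variables.

The target $p$ has at most $n$ tokens. Its positive examples, with distribution $D^+$, come from a random tuple of substitution strings of length at most $s$. We speak of a *product distribution* if these strings are independent. Negative examples come from an arbitrary distribution $D^-$ on strings of length at most $ns$ outside $L(p)$.

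**Definition 1** *A learner receives $\Sigma,H,n,s,\epsilon,\delta$ and access to $D^+$ and $D^-$. With probability at least $1-\delta$ it must output a circuit accepting a set $C$ with $D^+(C)\ge1-\epsilon$ and $D^-(C)\le\epsilon$. It is* polynomial *if its time is polynomial in $|\Sigma|,t,n,s,1/\epsilon,1/\delta$.*

This is the model of [12] with unrestricted hypotheses. Call $H$ *admissible* if no member other than the identity fixes a letter; this is the condition imposed in [12]. Call $H$ *discordant* if any two distinct members disagree on every letter.

**Definition 2** *The* agreement dimension *of $H$ is the largest $d$ for which there are letters $a_1,\dots,a_d$ and pairs $(h_1,g_1),\dots,(h_d,g_d)$ of maps in $H$ such that*
$$h_j(a_i)\ne g_j(a_i)\iff i=j .$$

The dimension is at most $|\Sigma|$, and at most $1$ for a discordant family. Admissibility does not bound it. On $\Sigma=\{1,\dots,N\}\times\mathbb Z_3$, let $h(i,c)=(i,c+1)$, and let $g_j$ agree with $h$ except that $g_j(j,c)=(j,c+2)$. Then
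$$H_N=\{\mathrm{id},h,g_1,\dots,g_N\}$$
is admissible. The letters $(i,0)$ and the pairs $(h,g_j)$ show that its dimension is at least $N$.

The *distance* between distributions is total variation distance. For a distribution $\Lambda$ on lengths, $\mu^\Lambda$ is the law of $\ell$ independent samples from $\mu$, where $\ell$ is drawn from $\Lambda$. We write $*$ for convolution, $[q]$ for $\{1,\dots,q\}$, and $x_+$ for $\max(x,0)$.

## 3 Hiding a Sample

Fix positive integers $B$ and $r$, and set
$$J=r+8,\qquad R=1024BJ^3,\qquad \eta=\frac1{64BJ}.$$
We first construct a filter that starts with $1$, has small coefficients afterwards, and is almost annihilated by smoothing. Let $\psi$ be the law of the sum of $J$ independent uniform elements of $\{0,\dots,4R-1\}$.

**Lemma 1** *There are real numbers $c_0=1,c_1,\dots,c_R$ such that*
$$\max_{j\ge1}|c_j|\le\eta,\qquad \sum_{j\ge1}c_j^2\le\eta,\qquad \|\psi*c\|_1\le32\cdot2^{-J}.$$

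**Proof:** Give the real polynomials of degree less than $J$ the inner product $\langle P,Q\rangle=\sum_{j=1}^RP(j)Q(j)$. Let $m(P)$ be the maximum of $|P|$ on $[0,R]$. Markov's inequality for polynomials gives $|P'|\le2J^2m(P)/R$ on this interval. Hence $|P|\ge m(P)/2$ on a subinterval of length $R/(4J^2)=256BJ$, which contains at least $256BJ$ positive integers. It follows that
$$m(P)^2\le\eta\langle P,P\rangle .$$

Let $P_0$ represent evaluation at zero, so that $\langle P_0,P\rangle=P(0)$ for all $P$. Then
$$m(P_0)^2\le\eta\langle P_0,P_0\rangle=\eta P_0(0)\le\eta\, m(P_0).$$
Thus $m(P_0)\le\eta$ and $\langle P_0,P_0\rangle\le\eta$. Put $c_j=-P_0(j)$ for $1\le j\le R$. The first two bounds follow, and
$$\sum_{j=0}^Rc_jP(j)=0\quad\text{whenever }\deg P<J.\tag{1}$$

For the third bound, identify sequences with their generating polynomials. Taylor's formula reads
$$z^j=\sum_{i<J}\binom ji(z-1)^i+(z-1)^J\sum_{i=0}^{j-J}\binom{j-1-i}{J-1}z^i .$$
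The coefficients of the last sum are nonnegative and total $\binom jJ$. Multiply by $c_j$ and sum over $j$. By (1) the first sum disappears, leaving $c(z)=(z-1)^JU(z)$ with
$$\|U\|_1\le R\eta\,\frac{R^J}{J!}=\frac{16J^2}{J!}R^J\le32R^J .$$
Finally, $\psi(z)c(z)=\big((z^{4R}-1)/(4R)\big)^JU(z)$, whose norm is at most $(2R)^{-J}\cdot32R^J$. □

Now let $\mu$ and $\nu$ be distributions on a finite set with $\nu\le B\mu$ pointwise. Draw $\omega_1,\omega_2,\dots$ independently from $\mu$, and put $\xi_i=\nu(\omega_i)/\mu(\omega_i)$. Then
$$\mathbf E\,\xi_i=1,\qquad|\xi_i-1|\le B,\qquad\mathbf E(\xi_i-1)^2\le B,\qquad\mathbf E|\xi_i-1|\le2.$$

We want the hidden sample to sit at position $i\ge1$ with probability about
$$\varphi_i=2^{-\lceil i/R\rceil}/R.$$
These numbers sum to $1$, and $\varphi_{i-j}\le2\varphi_i$ whenever $1\le j\le R$ and $j<i$. The actual weight $a_i$ of position $i$ is corrected by feedback. Set $e_i=0$ for $i\le0$, and for $i\ge1$ define
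$$b_i=\varphi_i+\sum_{j=1}^Rc_je_{i-j},\qquad a_i=\text{the point of }[0,2\varphi_i]\text{ nearest to }b_i,\qquad e_i=(\xi_i-1)a_i .$$
Observe that $a_i$ depends only on $\omega_1,\dots,\omega_{i-1}$.

**Lemma 2** $\ \mathbf E|a_i-b_i|\le2^{-J}\varphi_i$ *for every $i\ge1$.*

**Proof:** Let $S=\sum_{j=1}^Rc_je_{i-j}/\varphi_i$, so that $|a_i-b_i|=\varphi_i(|S|-1)_+$. Taken in order of increasing $i-j$, the terms of $S$ are martingale differences. Since $a_{i-j}\le4\varphi_i$, the term indexed by $j$ has absolute value at most $4B\eta=1/(16J)$ and conditional second moment at most $16Bc_j^2$.

Apply the inequality $e^x\le1+x+x^2$, valid for $|x|\le1$, to one term at a time. This gives
$$\mathbf E\,e^{\pm2JS}\le\exp(4J^2\cdot16B\eta)=e^J .$$
Since $(|S|-1)_+\le e^{2J(|S|-1)}/(2J)$, we obtain $\mathbf E(|S|-1)_+\le e^{-J}/J\le2^{-J}$. □

**Theorem 3** *For all positive integers $B,r$, let $W=5120B(r+8)^4$. There is a distribution $\Lambda$ on $[W]$, samplable in time polynomial in $B$ and $r$, with the following property. For all distributions $\mu,\nu$ on a finite set with $\nu\le B\mu$, there are independent $X,Y,Z$ such that:*

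1. *$Y$ is one sample from $\nu$;*
2. *$X$ and $Z$ are random sequences of length at most $W$;*
3. *the law of $XYZ$ is within distance $2^{-r}$ of $\mu^\Lambda$.*

**Proof:** Define a nonnegative measure on finite sequences by
$$\alpha(\omega_1\cdots\omega_{i-1})=a_i\prod_{j<i}\mu(\omega_j).$$
Let $P$ be the image of the product measure $\alpha\times\nu\times\mu^\psi$ under concatenation. Summing over the position of the middle sample gives
$$P(\omega_1\cdots\omega_\ell)=\Big(\prod_{j\le\ell}\mu(\omega_j)\Big)\sum_{i\le\ell}\xi_ia_i\psi_{\ell-i}.$$
Replacing $\xi_ia_i$ by $\varphi_i$ in this formula gives $\mu^{\psi*\varphi}$. The recursion was chosen so that
$$\xi_ia_i-\varphi_i=(c*e)_i+(a_i-b_i).$$
Also $\mathbf E|e_i|\le4\varphi_i$. Lemmas 1 and 2 therefore yield
$$\|P-\mu^{\psi*\varphi}\|_1=\mathbf E\,\|\psi*(\xi a-\varphi)\|_1\le\|\psi*c\|_1\,\mathbf E\|e\|_1+\mathbf E\|a-b\|_1\le129\cdot2^{-J}.$$

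It remains to truncate and normalize. Delete from $\alpha$ all sequences of length at least $RJ$, which removes mass at most $2\cdot2^{-J}$. Form $\varphi'$ from $\varphi$ by moving all mass beyond position $RJ$ to position $1$, a change of $2\cdot2^{-J}$ in norm. Put $\Lambda=\psi*\varphi'$. This distribution is efficiently samplable, depends only on $B$ and $r$, and is supported on $[5RJ]=[W]$.

The truncated $P$ differs from $\mu^\Lambda$ by at most $133\cdot2^{-J}$ in norm. In particular its mass is that close to $1$, so normalizing $\alpha$ at most doubles the bound. Draw $X$ from the normalized $\alpha$ and $Z$ from $\mu^\psi$. Distance is half the norm, so it is at most $133\cdot2^{-J}<2^{-r}$. □

The linear dependence on $B$ is optimal. If $\nu$ is supported on an event of probability $1/B\le1/2$, then $\mu^\Lambda$ misses that event with probability at least $(1-1/B)^W$. This forces $W=\Omega(Br)$.

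## 4 Blocks and Markers

We next turn samples into strings that a pattern can test one at a time. Given an integer $b\ge3$, define three *markers*
$$M_0=1\,0^b\,1001,\qquad M_1=1\,0^b\,1011,\qquad M_2=1\,0^b\,1101 .$$
For strings $u,v$ shorter than $b$, the *block* $[u,v]$ is the string $M_0uM_1uM_2v$.

**Lemma 4** *In a concatenation of blocks, every occurrence of a string of the form $M_0yM_1yM_2$ is the initial part $M_0uM_1uM_2$ of a block, with $y=u$.*

**Proof:** Markers begin and end with $1$, and the strings between them are shorter than $b$. So each run of $b$ zeros is the long run of a marker, and each $M_i$ occurs only where it was placed.

The displayed $M_0$ therefore begins a block $[u,v]$. If the displayed $M_1$ belonged to a later block, then $y$ would begin with $uM_1$. The second copy of $y$ would then put another $M_1$ fewer than $b$ letters after the displayed one. This is impossible, since a whole $M_2$ lies between any two occurrences of $M_1$. Hence $y=u$. □

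Let $H$ have dimension at least $N$, with witnesses $a_i,h_j,g_j$, and take $b=N^2+3$. For $\beta\in\{0,1\}^N$, let $u_\beta$ list in order the letters $a_i$ with $\beta_i=0$. Then
$$h_j(u_\beta)=g_j(u_\beta)\iff\beta_j=1.\tag{2}$$
Encode $\beta$ by the block $[u_\beta,\ h_1(u_\beta)\cdots h_N(u_\beta)]$, and a sequence of vectors by the concatenation of their blocks.

A *term* is a set $T\subseteq[N]$, and $\beta$ *satisfies* $T$ if $\beta_j=1$ for all $j\in T$. Define the three-variable pattern
$$p_T=x\,M_0\,y\,M_1\,y\,M_2\,f_1(y)\cdots f_N(y)\,z,$$
where $f_j=g_j$ for $j\in T$ and $f_j=h_j$ otherwise. It has $n=O(N^2)$ tokens. Let $s=O(WN^2)$ be $W$ times the largest block length, with $W$ and $\Lambda$ as in Theorem 3.

**Lemma 5** *The encoding of a sequence belongs to $L(p_T)$ if and only if some member of the sequence satisfies $T$. If a sample from $\mu$ satisfies $T$ with probability at least $1/B$, then $p_T$ has a product distribution, with substitution lengths at most $s$, for which $D^+$ is within distance $2^{-r}$ of the encoding of $\mu^\Lambda$.*

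**Proof:** By Lemma 4, a match must assign to $y$ the string $u_\beta$ of some block. Since the maps preserve length, the tokens $f_1(y),\dots,f_N(y)$ are aligned with $h_1(u_\beta),\dots,h_N(u_\beta)$. By (2), they match exactly when $\beta$ satisfies $T$. The variables $x$ and $z$ absorb the other blocks.

For the second assertion, apply Theorem 3 with $\nu$ equal to $\mu$ conditioned on satisfying $T$. Substitute the encoding of $X$ for $x$, the string $u_Y$ for $y$, and the encoding of $Z$ for $z$. □

## 5 The Limits of COVER

The analysis in [12] shows that a pool built from positive examples contains sublanguages of the target that cover most of $D^+$. With maps, we show that no pool of subexponential size has this guarantee. The construction is an instance of set disjointness under a product distribution (compare [3]), and we analyze it by a standard entropy argument.

Fix $r\ge1$. Take $W,\Lambda$ from Theorem 3 with $B=4$ and with $3r$ in place of $r$. Put
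$$\tau=3r+2W,\qquad m=8\tau W^2,\qquad q=mW,\qquad N=q^2,$$
and use the family $H_N$. Identify $[N]$ with $[q]\times[q]$, and a function $f:[q]\to[q]$ with the vector that vanishes exactly on its graph. Let $\mu$ be uniform on these functions, and let $D^0$ be the encoding of $\mu^\Lambda$.

For $\gamma:[q]\to[q]$, the target is $p_T$, where $T$ is the graph of $\gamma$. A function satisfies $T$ when it differs from $\gamma$ everywhere, which has probability $(1-1/q)^q\ge1/4$. Lemma 5 gives a product distribution with $D^+_\gamma$ within $2^{-3r}$ of $D^0$.

To define $D^-_\gamma$, partition $[q]$ into sets $I_1,\dots,I_W$ of size $m$. Draw $f_1,\dots,f_\ell$ from $\mu^\Lambda$. For each $i$, choose $j\in I_i$ uniformly and overwrite $f_i(j)$ with $\gamma(j)$. By Lemma 5, the encoding of the result is a negative example.

**Lemma 6** *For every set $C$ of strings, all but a $2^{-3r}$ fraction of the functions $\gamma$ satisfy*
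$$D^-_\gamma(C)\ge\tfrac12D^0(C)-2^{-3r}.$$

**Proof:** Fix the length $\ell$. Let $\pi_i$ be the probability of $C$ when only $f_1,\dots,f_i$ are overwritten. It depends only on the values of $\gamma$ on $I_1,\dots,I_i$.

Fix $\gamma$ on $I_1,\dots,I_{i-1}$, and suppose that $\pi_{i-1}\ge e^{-\tau}$. In the experiment defining $\pi_{i-1}$, let $P_j$ be the law of $f_i(j)$ conditioned on $C$. Overwriting an independent coordinate has the same effect as conditioning on its value. So by Bayes' rule,
$$\frac{\pi_i}{\pi_{i-1}}=\frac1m\sum_{j\in I_i}qP_j(\gamma(j))\ge1-V,\qquad\text{where }V=\frac1m\sum_{j\in I_i}\big(1-qP_j(\gamma(j))\big)_+ .$$
For uniform $\gamma(j)$, the mean of the $j$th summand of $V$ is the distance of $P_j$ from uniform.

Conditioning on an event of probability at least $e^{-\tau}$ creates relative entropy at most $\tau$. Relative entropy with respect to a product measure is at least the sum over the marginals. Pinsker's inequality and concavity now give
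$$\mathbf EV\le\sqrt{\tau/(2m)}=1/(4W).$$
The summands of $V$ are independent and lie in $[0,1]$. By Hoeffding's inequality, $V>1/(2W)$ with probability at most $\exp(-2m/(16W^2))=e^{-\tau}$.

If $\pi_0\ge2e^{-\tau}$, induction shows that, except with probability $We^{-\tau}$, we have $\pi_i\ge(1-i/(2W))\pi_0\ge e^{-\tau}$ for all $i\le\ell$. Then $\pi_\ell\ge\pi_0/2-e^{-\tau}$, and this inequality is trivial if $\pi_0<2e^{-\tau}$. Take a union bound over $\ell$, note that $W^2e^{-\tau}\le2^{-3r}$, and average over $\Lambda$. □

**Theorem 7** *For every $r$ there are an admissible family and bounds $n,s$, with $|\Sigma|,t,n,s$ polynomial in $r$, such that the following holds. Let a randomized procedure, of unlimited running time, read at most $2^r$ positive examples and output at most $2^r$ sets of strings. Then for some three-variable target, product distribution and negative distribution, with probability at least $1-2^{-r}$ every output set $C$ satisfies*
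$$D^+(C)\le2D^-(C)+3\cdot2^{-3r}.$$

**Proof:** Run the procedure on $D^0$, and choose $\gamma$ uniformly and independently. By Lemma 6, the probability that some output set violates the inequality of that lemma is at most $2^{-2r}$. Fix a $\gamma$ for which this bound holds. Replacing the examples by examples from $D^+_\gamma$ adds at most $2^r\cdot2^{-3r}$ to the probability. Finally use $D^+_\gamma(C)\le D^0(C)+2^{-3r}$. □

From a pool of $P$ candidates, the pruning step of COVER retains, with high probability, only sets with $D^-(C)\le\epsilon/P$. By Theorem 7, all the survivors together cover at most $2\epsilon+3\cdot2^{-2r}$ of $D^+$. For $\epsilon=1/4$ and large $r$, no choice of candidates can therefore make COVER a polynomial learner.

## 6 When Greedy Parsing Works

We now show that the plan of [12] succeeds when the agreement dimension $d$ is bounded. The *type* of a string $u$ is the set of pairs $(h,g)\in H^2$ with $h(u)=g(u)$. Let $\Sigma_u$ be the set of letters on which all these pairs agree. Every string of the same type as $u$ lies in $\Sigma_u^*$.

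**Lemma 8** *There are at most $\tau=(|\Sigma|+1)^d$ types.*

**Proof:** The type of $u$ depends only on its set of letters. Choose a minimal subset $S$ of these letters with the same type. For each $a\in S$, some pair agrees on $S\setminus\{a\}$ but not on $a$. Hence $|S|\le d$. □

Put $\rho=\epsilon/(k(\tau+1))$ and $\theta=\rho/(2knts^2)$. Partition the substitution strings of each variable into *cells*. The empty string is a cell by itself, and so is each string of probability at least $\theta$. The remaining strings are grouped by type into *light* cells. Among the light cells and the cell $\{\lambda\}$, discard those of probability less than $\rho$.

A *box* is a product of $k$ retained cells, one for each variable. The boxes are disjoint, each has probability at least $\theta^k$, and together they have probability at least $1-\epsilon$. In a box $E$, call a variable *free* if it occurs in $p$ and its cell is light. Substituting the fixed values of the other occurring variables gives a pattern $p_E$ with at most $ns$ tokens.

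The *greedy parse* takes a string $w$ and nonempty values $u_i$ for some of the variables. If the unread part of $w$ begins with some $h(u_i)$, it outputs any such token $h(x_i)$ and skips that prefix. Otherwise it outputs the next letter and advances by one. The resulting *candidate* is the language of the output pattern with each $x_i$ restricted to $\Sigma_{u_i}^*$.

**Lemma 9** *Draw a substitution conditioned on a box $E$, and parse its example using the true values of the free variables. With probability at least $1/2$, the candidate is contained in $L(p)$ and contains every example generated by $E$.*

**Proof:** Call $(j,i,h)$ an *accident* if $x_i$ is free, token $j$ of $p_E$ does not involve $x_i$, and $h(u_i)$ is a prefix of the string generated by tokens $j,j+1,\dots$.

Fix $j,i,h$, the values of the other variables, and $|u_i|$. Token $j$ generates at least one letter. So any letter of $u_i$ that contributes to position $l$ of the generated string has index less than $l$. Since $h$ is injective, an accident determines the letters of $u_i$ one after another.

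Allowing all lengths, at most $s$ values of $u_i$ cause this accident. The variables remain independent within $E$, and each such value has conditional probability at most $\theta/\rho$. The probability of any accident is thus at most $ns\cdot k\cdot t\cdot s\theta/\rho=1/2$.

Without accidents, the parse stays on token boundaries, by induction. At a constant it outputs that constant. At $g(x_i)$ it outputs some $h(x_i)$ with $h(u_i)=g(u_i)$, and these two maps agree on $\Sigma_{u_i}^*$. The output pattern therefore agrees with $p_E$ on every allowed substitution. The allowed substitutions include those of $E$. □

**Theorem 10** *If $H$ has agreement dimension $d$, then $k$-variable $H$-patterns are learnable under product distributions in time*
$$\big(knst|\Sigma|^{d+1}/\epsilon\big)^{O(k)}\,\big(\log(2/\delta)\big)^{O(1)}.$$

**Proof:** Draw $\lceil2\theta^{-k}\ln(2\theta^{-k}/\delta)\rceil$ positive examples. For each example $w$, run the parse with every assignment of values $h^{-1}(v)$ to a subset of the variables, where $h\in H$ and $v$ is a nonempty substring of $w$ of length at most $s$. There are at most $(1+tns^2)^k$ assignments, and they include the one in Lemma 9. With probability at least $1-\delta/2$, the resulting pool contains, for every box, a sublanguage of $L(p)$ covering that box.

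Let $P$ be the size of the pool. Draw $\lceil(P/\epsilon)\ln(2P/\delta)\rceil$ negative examples, delete each candidate that contains one of them, and output the union of the rest. No sublanguage of $L(p)$ is deleted, so the positive error is at most $\epsilon$. With probability at least $1-\delta/2$, every survivor has negative weight at most $\epsilon/P$.

Membership in a candidate is decided by trying all inverse images of substrings as values of its variables. The time bound follows. □

## 7 Putting the Pieces Together

By learning DNF we mean distribution-free PAC learning, with circuits as hypotheses, in time polynomial in the numbers of variables and terms, $1/\epsilon$ and $1/\delta$. We use Schapire's theorem [16]: a class is learnable in this sense if some polynomial-time algorithm achieves, under every distribution and with high probability, an inverse-polynomial advantage over accuracy $1/2$.

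**Theorem 11** *For each $k\ge3$, the following are equivalent.*

1. *There is a polynomial learner for $k$-variable patterns with admissible families under product distributions.*
2. *There is a polynomial learner for $k$-variable patterns with arbitrary families under arbitrary distributions.*
3. *DNF is learnable in polynomial time.*

*Moreover, statement 3 follows from a polynomial three-variable learner under product distributions for any one sequence of families, provided that the $N$th family has dimension at least $N$ and can be constructed, with its witnesses, in time polynomial in $N$.*

**Proof:** Clearly 2 implies 1.

Assume 3. Represent a string $w$ of length at most $ns$ by the Boolean features
$$|w|=\ell,\qquad w_i=a,\qquad(w_i=a\Rightarrow w_j=a'),$$
for $\ell,i,j\le ns$ and $a,a'\in\Sigma$. Once the substitution lengths are fixed, generation by $p$ is a conjunction of these features. It prescribes the length and the constants. It also prescribes $w_j=gh^{-1}(w_i)$ whenever positions $i$ and $j$ come from the same letter of a variable under maps $h$ and $g$. Hence a DNF formula with at most $(s+1)^k$ terms separates the supports of $D^+$ and $D^-$. Learning it to error $\epsilon/2$ under their equal mixture proves 2.

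It remains to prove the last assertion, which applied to $H_N$ shows that 1 implies 3. Let $A$ be the pattern learner. Treating negated variables as new variables, we may assume that the target formula $F$ is monotone, with $N$ variables and at most $B$ terms.

We use the construction of Section 4 and run $A$ with $\epsilon=\delta=1/8$. Its time bound $m$ is polynomial in $N,B,r$. We can therefore choose $r=O(\log(2NB))$ with $m2^{-r}\le1/8$. This fixes $W$ and $\Lambda$.

Let $\pi$ be the probability that $F=1$. If $|\pi-1/2|\ge1/(16W)$, a constant hypothesis has advantage at least $1/(16W)$. Suppose otherwise. Then we can sample efficiently from $\mu_1$ and $\mu_0$, the input distribution conditioned on $F=1$ and on $F=0$.

Run $A$ for at most $m$ steps, supplying encodings of $\mu_1^\Lambda$ as positive examples and encodings of $\mu_0^\Lambda$ as negative examples. Some term $T$ of $F$ has probability at least $1/B$ under $\mu_1$. By Lemma 5, the negative examples lie outside $L(p_T)$, and the positive examples are within $2^{-r}$ of those of a product distribution for $p_T$. The simulation does not need to know $T$.

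With probability at least $1-\delta-m2^{-r}\ge3/4$, we thus obtain a circuit $C$ whose acceptance probability on the positive source exceeds that on the negative source by at least $1-2\epsilon-2^{-r}\ge1/2$.

Draw $\ell$ from $\Lambda$ and $i$ uniformly from $[W]$. If $i>\ell$, let $G$ be the zero function. Otherwise draw $\beta^1,\dots,\beta^{i-1}$ from $\mu_1$ and $\beta^{i+1},\dots,\beta^\ell$ from $\mu_0$. Let $G(\beta)$ be the value of $C$ on the encoding of this sequence with $\beta$ in position $i$. Write
$$\Delta=\Pr_{\mu_1}[G=1]-\Pr_{\mu_0}[G=1].$$
The sum over $i$ telescopes, so $\mathbf E\Delta\ge1/(2W)$. Since $\Delta\le1$, we have $\Delta\ge1/(4W)$ with probability at least $1/(4W)$. In that case the accuracy of $G$ is at least
$$\frac12+\frac\Delta2-\Big|\pi-\frac12\Big|\ge\frac12+\frac1{16W}.$$

Repeat the whole experiment polynomially many times, abandoning any run in which sampling takes too long. Add the two constant hypotheses, and select the best hypothesis on a fresh sample. With high probability it has advantage at least $1/(32W)$, whatever the value of $\pi$. Schapire's theorem completes the proof. □

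For discordant families, by contrast, independence decides the matter. They are learnable by Theorem 10, but correlating just two variables makes them hard.

**Theorem 12** *For each $k\ge4$, patterns with $k$ variables and discordant families have a polynomial learner under arbitrary distributions if and only if DNF is learnable in polynomial time.*

**Proof:** One direction is in Theorem 11. For the other, take $\Sigma=\{0,\dots,N\}\times\mathbb Z_{2N+1}$, and let $\sigma_j$ exchange $0$ and $j$. Use the identity and, for $j\in[N]$, the maps
$$h_j(i,c)=(i,c+j),\qquad g_j(i,c)=(\sigma_j(i),c+N+j).$$
Their shifts are distinct, so the family is discordant.

For $\beta\in\{0,1\}^N$, let $u$ list the letters $(i,0)$ with $\beta_i=0$, and let $u'$ list the corresponding letters $(i,-N)$. Then $h_j(u)=g_j(u')$ exactly when $\beta_j=1$. With $\#=(0,0)$, encode $\beta$ by $[u\#u',\ h_1(u)\cdots h_N(u)]$. Use the pattern
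$$x\,M_0\,y\#y'\,M_1\,y\#y'\,M_2\,f_1\cdots f_N\,z,$$
where $f_j$ is $g_j(y')$ for $j\in T$ and $h_j(y)$ otherwise.

Since $\#$ occurs once in $u\#u'$, Lemma 4 forces $y=u$ and $y'=u'$. So Lemma 5 holds for this encoding, except that $y$ and $y'$ are both functions of $Y$. The reduction in Theorem 11 now applies unchanged. □

We finish with ordinary patterns over $\{0,1\}$. Let $\mathcal S$ be the class of patterns
$$x\,M_0\,q\,M_1\,q\,M_2\,z,$$
where the marker parameter $b$ is arbitrary, and $q$ repeats no variable and contains neither $x$ nor $z$. Membership is decidable in polynomial time: try each substring of the form $M_0yM_1yM_2$, and test $y\in L(q)$ by leftmost matching.

A random $K$-SAT formula has independent uniform clauses, each on $K$ distinct variables out of $N$. An algorithm *refutes* such formulas if it answers "satisfiable" with probability at least $3/4$ on every satisfiable formula, and "random" with probability at least $3/4$ on a $1-o(1)$ fraction of all formulas. The assumption of Daniely and Shalev-Shwartz [6] is that, for some $f(K)\to\infty$, formulas with $N^{f(K)}$ clauses cannot be refuted in polynomial time.

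**Theorem 13** *Under this assumption, $\mathcal S$ has no polynomial learner under product distributions.*

**Proof:** Number the literals $1,\dots,2N$ and take $b=4N+1$. Encode a set $A$ of literals by the block $[u_A,\lambda]$, where
$$u_A=1o_11o_2\cdots1o_{2N}$$
and $o_j$ is $0$ for $j\in A$ and $\lambda$ otherwise. For a set $F$ of literals, define the pattern $q_F$ by the same formula, with $o_j=\lambda$ for $j\in F$ and $o_j$ a new variable $y_j$ otherwise.

Both $u_A$ and $q_F$ contain exactly $2N$ ones. Hence $u_A\in L(q_F)$ if and only if $A\cap F=\emptyset$. By Lemma 4, the pattern $p_F\in\mathcal S$ built from $q_F$ accepts an encoded sequence exactly when some member avoids $F$.

Let $\mu$ include each literal independently with probability $\theta=\lceil\frac12\ln N\rceil/N$. For large $N$,
$$(1-\theta)^N\ge\frac1{3\sqrt N},\qquad(1-\theta)^{2N}\le\frac1N .$$
Apply Theorem 3 with $B=\lceil3\sqrt N\rceil$ and $r=\lceil\log^2N\rceil$, so that $W=O(\sqrt N\log^8N)$. If $|F|=N$, then $\mu$ conditioned on avoiding $F$ is at most $B\mu$, and its coordinates are still independent. So $p_F$ has a product distribution on all of $x$, $z$ and the $y_j$ whose examples are within $2^{-r}$ of the encoding of $\mu^\Lambda$. We may take $n,s=O(N^2)$.

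Suppose that a polynomial learner exists. Let $m$ be its time bound for $\epsilon=\delta=1/10$; this is a polynomial in $N$ that does not depend on $K$. Choose $c$ such that $N^c\ge N((m+N)W)^2$ for large $N$. For every fixed $K$, we refute formulas with at least $N^c$ clauses.

Given a formula, define a distribution $\mu'$ on sets of literals as follows. Choose one of its clauses uniformly, and draw $j$ from the binomial distribution with parameters $2N,\theta$. Enlarge the clause to a uniformly random superset of size $\max(j,K)$.

Run the learner with encodings of $\mu^\Lambda$ as positive examples and encodings of $(\mu')^\Lambda$ as negative examples. Test its hypothesis on $N$ fresh strings of each kind. Answer "satisfiable" if the acceptance frequencies differ by at least $1/2$. Otherwise, or if no hypothesis appears within $m$ steps, answer "random".

If the formula is satisfiable, let $F$ be the set of true literals of a satisfying assignment. Every set drawn from $\mu'$ meets $F$, so all the negative examples are legitimate for $p_F$. Since $m2^{-r}=o(1)$, we answer "satisfiable" with probability at least $9/10-o(1)$.

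If the formula is random, we draw at most $(m+N)W$ clauses. The probability of drawing the same index twice is at most $1/N$, so we may treat each draw as a fresh random clause. Such a clause is within distance $O(1/N)$ of a uniform set of $K$ literals. Moreover $\Pr[j<K]=O((\log N)^K/N)$. Each negative string is therefore within distance $O(W(\log N)^K/N)=o(1)$ of a positive string.

The test strings are then independent of one another and of the hypothesis, so we answer "random" with probability $1-o(1)$. By Markov's inequality, this answer has probability at least $3/4$ on a $1-o(1)$ fraction of formulas. Taking $K$ with $f(K)\ge c$ contradicts the assumption. □

## 8 Conclusions and Future Research

Three independent strings can conceal their boundaries with exponentially small error. For the maps allowed by Kearns and Pitt, this makes learning under product distributions exactly as hard as learning DNF. If the maps must disagree with one another, and not merely with the identity, then independence turns a problem equivalent to DNF into a tractable one.

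Several questions remain. Our reduction uses one variable for the hidden block and one on each side, and we do not know the complexity of two-variable patterns with admissible maps. Theorem 13 uses two occurrences of a variable, which leaves open the case of patterns with no repeated variable under arbitrary product distributions. Finally, the shortest possible length in Theorem 3 lies between $\Omega(Br)$ and $O(Br^4)$, and it would be interesting to find the correct exponent of $r$.
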